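# Minimax Estimation Error of Radial Basis Function Networks With Extra Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fast rates known for empirical and structural risk minimization over *Radial Basis Function* (RBF) networks multiply the approximation error by a factor larger than one. We determine the error relative to the best $k$-node network itself, when the learner may return $k+m$ nodes. The setting is distribution-free regression from $n$ examples with bounded responses, $\ell_1$-bounded output weights and the loss $|t|^p$, $p>1$. Let $q=\min(p,2)$. For fixed $k$, fixed input dimension $d\ge2$ and any kernel decreasing from one to zero, the minimax error has exact order $n^{-1/2}$ if $m=0$, $n^{-q/(q+1)}$ if $1\le m<k$, and $n^{-1}\log n$ if $m\ge k$. Thus one extra node improves the exponent, and the next improvement requires doubling the network. For nodes taken from a worst-case list of $M$ candidates, with $C\log n\le\log M\le n$, we find the minimax error jointly in $n,M,k,m$, up to constants depending only on $p$. A single two-stage estimator attains all these rates.**

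***Index Terms*—Radial basis function networks, Learning theory, Oracle inequality, Minimax rate, Sparse aggregation**

## I. Introduction

The number of nodes in a neural network determines both what it can represent and what it costs to store and evaluate. A basic question is therefore how closely a trained network of given size can approach the best network of comparable size. This paper answers that question for *Radial Basis Function* (RBF) networks under the $\ell_p$ loss.

The risk of a trained network is usually split into approximation and estimation errors. The first is controlled by the greedy and sampling arguments of Jones [1] and Barron [2]. Niyogi and Girosi [3] and Krzyżak and Linder [4] studied both errors for RBF networks. Lei, Ding and Zhang [5] improved these results using local Rademacher complexities. Their analysis shows that the empirical risk minimizer $\hat h$ in the class $\mathcal H_k$ of $k$-node networks satisfies

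$$\mathbb E\mathcal E(\hat h)-\mathcal E(h^*)\le\beta_p\Big[\inf_{\mathcal H_k}\mathcal E-\mathcal E(h^*)\Big]+C\Big(\frac{kd^2\log n}{n}\Big)^{\frac1{2-\alpha_p}}.\tag{1}$$

Here $\mathcal E$ is the risk, $h^*$ its unrestricted minimizer, $\alpha_p=\min(1,2/p)$ and $\beta_p>1$. Because $\beta_p>1$, the resulting bound on the estimation error $\mathbb E\mathcal E(\hat h)-\inf_{\mathcal H_k}\mathcal E$ does not tend to zero unless the approximation error vanishes.

The obstacle is that $\mathcal H_k$ is not convex. Learners confined to a nonconvex class typically have the slow rate $n^{-1/2}$ [6], [7], [8]. Audibert's star estimator [9] avoids this by mixing two members of the class. Its analyses by Liang et al. [10] and, for the $\ell_p$ loss, by Vijaykumar [11] give the rate $n^{-1}\log n$ with $2k$ nodes. Gaïffas and Lecué [12] asked how many elements of a dictionary an optimal aggregate needs, and showed that two are needed and suffice to compete with one. Rates against combinations of $k$ elements are known when the size of the output is unrestricted [13], [14], [15]. These works leave two questions open:

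(1) Are $2k$ nodes needed to compete with $k$ nodes at the fast rate? The case $k=1$ cannot distinguish doubling a network from adding one node to it.

(2) If they are needed, what can be achieved with fewer? To our knowledge, no distribution-free rate better than $n^{-1/2}$ was available for fewer than $2k$ nodes.

We settle both questions for fixed $k$, dimension $d\ge2$ and kernels decreasing from one to zero. Doubling is necessary. Every size strictly between $k$ and $2k$ has the same intermediate rate, which is $n^{-2/3}$ for $p\ge2$ and $n^{-p/(p+1)}$ for $1<p<2$. This exponent is determined by the Hölder continuity of the derivative of the loss, a property that [5] used for the approximation error. For sufficiently long worst-case lists of nodes we also obtain the exact dependence on both network sizes.

Section II sets up the problem and Section III states the results. Section IV develops the localization argument behind the upper bounds. Section V applies it and describes the lower bounds. Section VI concludes, and the longer proofs are in the appendix.

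## II. Problem formulation

We write $Pf=\int f\,\mathrm dP$, $[N]=\{1,\dots,N\}$ and $a\wedge b=\min(a,b)$. The empirical measure is $P_n$. Positive constants $c,C$ may change between occurrences and depend only on $p$ unless stated otherwise. The relation $a\asymp b$ means $cb\le a\le Cb$. We adopt the usual measurability conventions for suprema and approximate minimizers.

**TABLE I. Notations**

| Symbol | Meaning |
|---|---|
| $n,\ d$ | sample size and input dimension |
| $k,\ m$ | nodes of the competitor and extra nodes of the learner |
| $q,\ q'$ | $p\wedge2$ and $q/(q-1)$ |
| $\gamma$ | $q/(q+1)=q'/(2q'-1)$ |
| $\mathcal D,\ \mathcal H_k$ | dictionary of nodes and class of $k$-node networks |
| $R_n(k,m;\mathcal D)$ | minimax estimation error, Eq. (2) |

### A. Learning with extra nodes

Examples $(X_i,Y_i)$, $i\le n$, are drawn independently from a distribution $P$ on $\mathcal X\times[-1,1]$. Fix $p>1$ and put $\varphi(t)=|t|^p$ and $\ell_h(x,y)=\varphi(h(x)-y)$. The risk and empirical risk are $\mathcal E(h)=P\ell_h$ and $\mathcal E_{\boldsymbol z}(h)=P_n\ell_h$.

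A *dictionary* $\mathcal D$ is a set of functions $\mathcal X\to[-1,1]$, called nodes. It generates the classes

$$\mathcal H_k=\Big\{w_0+\sum_{i=1}^kw_ig_i:\ g_i\in\mathcal D,\ \sum_{i=0}^k|w_i|\le1\Big\}.$$

Replacing the common bound $1$ on responses and weights by $b$ multiplies all risks by $b^p$. We study

$$R_n(k,m;\mathcal D)=\inf_{h_n}\sup_P\Big[\mathbb E\mathcal E(h_n)-\inf_{h\in\mathcal H_k}\mathcal E(h)\Big],\tag{2}$$

where $h_n$ ranges over all estimators with values in $\mathcal H_{k+m}$.

### B. Radial basis function networks

For a kernel $K:[0,\infty)\to[-1,1]$, let

$$\mathcal D_K=\big\{x\mapsto K([x-x_0]^TA[x-x_0]):\ x_0\in\mathbb R^d,\ A\succeq0\big\}.$$

The corresponding classes $\mathcal H_k$ are those of [4], [5].

Let $\mathcal N(u,\mathcal D)$ be the supremum, over probability measures $Q$, of the covering number of $\mathcal D$ in $L_1(Q)$ at radius $u$. If $K$ has bounded variation, then

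$$\log\mathcal N(u,\mathcal D_K)\le C_Kd^2\log(2/u),\qquad0<u\le1,\tag{3}$$

where $C_K$ depends only on the variation. This standard bound holds because $K$ is a difference of bounded monotone functions and quadratic polynomials form a space of dimension $O(d^2)$ [4], [16].

## III. Main results

All upper bounds are attained by the following estimator. If $m>k$, it uses only $k$ of the extra nodes.

*Stage 1.* Choose $\hat h\in\mathcal H_k$ minimizing $\mathcal E_{\boldsymbol z}$ to within $1/n$, and fix its nodes $\hat g_1,\dots,\hat g_k$.

*Stage 2.* Let $\mathcal S\subset\mathcal H_{k+m}$ consist of the networks built from $\hat g_1,\dots,\hat g_k$ and any $m$ further nodes, with all weights refitted. Return $\tilde h\in\mathcal S$ minimizing $\mathcal E_{\boldsymbol z}$ to within $1/n$.

Stage 2 is a fully corrective greedy step [17]. For $m=k$ its search space contains that of the star estimator.

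**Theorem 1** (Main result)**.** *Let $p>1$, $d\ge2$ and $k\ge1$ be fixed. Let $K$ be nonincreasing with $K(0)=1$ and $\lim_{t\to\infty}K(t)=0$. For all sufficiently large $n$,*

$$R_n(k,m;\mathcal D_K)\asymp\begin{cases}n^{-1/2},&m=0,\\ n^{-q/(q+1)},&1\le m<k,\\ n^{-1}\log n,&m\ge k,\end{cases}$$

*with constants depending only on $p,d,k$. The estimator $\tilde h$ attains the upper bounds. It does so also for every $d\ge1$ and every kernel of bounded variation with $|K|\le1$, with constants depending in addition on the variation.*

*Remark 1.* The theorem covers the Gaussian, exponential, inverse multiquadric and indicator kernels. It shows that no $k$-node estimator satisfies (1) with $\beta_p$ replaced by one. For $p<4$ the same is true of every estimator with at most $2k-1$ nodes, since then $1/(2-\alpha_p)>\gamma$. The upper bound for $m=0$ is classical, and that for $m\ge k$ is also attained by the star estimator [11]. The intermediate rate and the necessity of $2k$ nodes are the main new assertions.

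To describe the dependence on the two sizes, define

$$\Psi_{k,m}(\lambda)=\min\Bigg\{\sqrt\lambda,\ \ k\lambda+\bigg((k-m)\,\lambda\,\sqrt{\frac1m-\frac1k}\bigg)^{\frac q{q+1}}\Bigg\},\qquad1\le m\le k.$$

Put $\Psi_{k,0}(\lambda)=\sqrt\lambda$, and $\Psi_{k,m}=\Psi_{k,k}$ for $m>k$.

**Theorem 2.** *For each $p>1$ there is a constant $C_0$ with the following property. If $n\ge2$ and $C_0\log n\le\log M\le n$, then for all $k\ge1$ and $m\ge0$,*

$$\sup_{|\mathcal D|\le M}R_n(k,m;\mathcal D)\asymp\Psi_{k,m}\Big(\frac{\log M}n\Big),$$

*with constants depending only on $p$. The estimator $\tilde h$ attains the upper bound. The order is unchanged if the supremum is restricted to lists of Gaussian RBF nodes, with the input dimension unrestricted.*

*Remark 2.* In this range of $M$, the formula contains the known rates for selection ($k=1$, $m=0$) [8], two-element aggregation ($k=m=1$) [9], [12], and sparse and convex aggregation with unrestricted output [13], [14], [15]. It also gives the value of each extra node. For example, when $p\ge2$ and $1\le m\le k/2$, the new term has order $(k\lambda)^{2/3}m^{-1/3}$.

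## IV. Localization by extra nodes

Local Rademacher analysis needs a relation between variance and excess risk. Relative to the best member of a nonconvex class, this relation can fail. We replace it by a bound on variances in terms of the *gain* available in Stage 2,

$$G=\mathcal E_{\boldsymbol z}(\hat h)-\inf_{h\in\mathcal S}\mathcal E_{\boldsymbol z}(h)\ge0.$$

Throughout this section $1\le m\le k$, the sample size exceeds a constant depending on $p$, and

$$\lambda=n^{-1}\log\big(n\,\mathcal N(n^{-3},\mathcal D)\big),\qquad\epsilon=k\lambda.\tag{4}$$

Write $\rho(h,h')^2=P(\ell_h-\ell_{h'})^2$, and define $\rho_n$ likewise with $P_n$.

**Lemma 3.** *Let $t,t'\in[-2,2]$, $\theta\in[0,1/2]$ and $\delta=\varphi(t')-\varphi(t)$. Then*

$$\varphi(t')\le\varphi(t)+\varphi'(t)(t'-t)+C|t'-t|^q,\tag{5}$$

$$\varphi(t+\theta(t'-t))\le\varphi(t)+\theta(\delta-c\delta^2).\tag{6}$$

*Proof.* Inequality (5) holds because $\varphi'$ is Hölder continuous with exponent $q-1$ on $[-2,2]$ [5, Lemma 14]. For (6) we use exponential concavity, as in [11]. With $\eta=(p-1)/(p2^p)$ we have $\eta\varphi'^2\le\varphi''$ away from zero, so $e^{-\eta\varphi}$ is concave on $[-2,2]$. The left side of (6) is therefore at most $\varphi(t)-\eta^{-1}\log(1-\theta+\theta e^{-\eta\delta})$. Now $|\eta\delta|\le1$, and Taylor's formula gives $\log(1-\theta+\theta e^u)\ge\theta u+c\theta u^2$ for $|u|\le1$. □

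**Lemma 4.** *With probability at least $1-1/n$, all functions $f=\ell_h-\ell_{h'}$ and $f=h-h'$ with $h,h'\in\mathcal H_{2k}$ satisfy*

$$|(P-P_n)f|\le C\big(\sqrt{\epsilon P_nf^2}+\epsilon\big),\qquad|(P-P_n)f^2|\le\tfrac12P_nf^2+C\epsilon.$$

*Proof.* We use [18, Theorem 6]. Suppose that $n\ge16$ and that a class of $[0,1]$-valued functions has a sup-norm $1/n$-cover of size $N$ on every set of $2n$ points. Then, with probability at least $1-\delta$, all its members satisfy $(P-P_n)f\le C(\sqrt{V_n(f)u}+u)$. Here $V_n$ is the sample variance and $u=n^{-1}\log(10N/\delta)$.

On $2n$ points, an $L_1$-cover of $\mathcal D$ at radius $n^{-3}$ is a sup-norm cover at radius $2n^{-2}$. The weight vectors have an $\ell_1$-cover at radius $n^{-2}$ of size $(3n^2)^{2k+1}$. Hence the classes of functions $\pm f$ and $\pm f^2$, rescaled into $[0,1]$, have $\log N\le Cn\epsilon$. Apply the cited bound to each, using $P_nf^4\le CP_nf^2$ for the squares. □

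The next result is the key step. If a good network is far from $\hat h$, then moving toward it lowers the empirical risk. A sparse random version of that move is available in Stage 2, so the gain must be large.

**Theorem 5.** *On the event of Lemma 4, let $h\in\mathcal H_k$ satisfy $\mathcal E(h)\le\mathcal E(\hat h)+2/n$. Suppose that a random element $H$ of $\mathcal S$, taking finitely many values, has mean $\bar H=\hat h+\beta(h-\hat h)$ with $0<\beta\le1$, and that $\mathbb E_HP_n(H-\bar H)^2\le\sigma^2$. Then*

$$\rho_n(h,\hat h)^2\le C\beta^{-1}\big(\epsilon+G+\sigma G^{1/q'}\big).$$

*Moreover, $\rho_n(\tilde h,\hat h)^2\le C(\epsilon+G)$.*

*Proof.* Abbreviate $\rho_n=\rho_n(h,\hat h)$. Lemma 4 gives $\mathcal E_{\boldsymbol z}(h)-\mathcal E_{\boldsymbol z}(\hat h)\le C(\rho_n\sqrt\epsilon+\epsilon)$. For $0<\theta\le1/2$, the network $(1-\theta)\hat h+\theta H$ belongs to $\mathcal S$. Expand its loss around its mean by (5), and average over $H$ to remove the linear term. Then (6) yields

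$$-G\le\mathcal E_{\boldsymbol z}\big(\hat h+\theta\beta(h-\hat h)\big)-\mathcal E_{\boldsymbol z}(\hat h)+C(\theta\sigma)^q\le\theta\beta\big(C\rho_n\sqrt\epsilon+C\epsilon-c\rho_n^2\big)+C(\theta\sigma)^q.$$

Consequently,

$$\rho_n^2\le C\epsilon+C\beta^{-1}\big(G/\theta+\theta^{q-1}\sigma^q\big).$$

Take $\theta=\frac12\wedge(G^{1/q}/\sigma)$. If $\sigma=0$ take $\theta=1/2$, and if $G=0$ let $\theta\to0$.

For the last assertion, apply (6) to $(\hat h+\tilde h)/2\in\mathcal S$. This gives $-G\le1/(2n)-c\rho_n(\tilde h,\hat h)^2$. □

A suitable $H$ is obtained by pivotal sampling [19].

**Lemma 6.** *Every $h\in\mathcal H_k$ is the mean of a random $H\in\mathcal H_m$, taking finitely many values, such that $\mathbb E_H(H-h)^2\le4(1/m-1/k)$ pointwise.*

*Proof.* Suppose $j>m$ nodes remain. Write the two terms with smallest absolute weights as $af+bf'$, where $a,b\ge0$ and $f,f'\in\pm\mathcal D$. Replace them by $(a+b)f$ with probability $a/(a+b)$ and by $(a+b)f'$ otherwise. If $a+b=0$, simply delete one of them. This preserves the mean and the total absolute weight. The conditional variance is $ab(f-f')^2\le(a+b)^2\le4/j^2$. Summing these martingale variances over $j=m+1,\dots,k$ proves the claim. □

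## V. Estimation error of networks with extra nodes

### A. Controlling the error from above

Theorem 5 and Lemma 6 reduce the fluctuation of the empirical risk to order $(\lambda G^{1/q'})^{1/2}$ for fixed $k$, up to smaller terms. Stage 2 lowers the empirical risk by $G$. The largest possible difference between these two quantities has order $\lambda^\gamma$. Part A of the appendix makes this precise.

**Theorem 7.** *For every dictionary, every $P$, and all $n\ge2$, $k\ge1$, $m\ge0$,*

$$\mathbb E\mathcal E(\tilde h)-\inf_{\mathcal H_k}\mathcal E\le C\,\Psi_{k,m}(\lambda),$$

*where $\lambda$ is given by (4). For $\mathcal D_K$ with $K$ of bounded variation, $\lambda\le C_Kd^2n^{-1}\log n$.*

This gives the upper bound of Theorem 2. For Theorem 1, the same part of the appendix removes the logarithm when $m<k$.

### B. Controlling the error from below

To keep a learner from exploiting convexity, we construct two networks that cannot be mixed using fewer than $2k$ nodes. For $k\ge2$ each consists of $k$ thin ridges, and the two agree at the points where their ridges cross.

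**Lemma 8.** *Under the assumptions of Theorem 1, there exist a finite set $S\subset\mathbb R^d$, a function $y:S\to[0,1/2]$, two further points $z_+,z_-$, and constants $a\in(0,1/2]$ and $C_k$ such that:*

*(i) There are pointwise limits $h_\pm$ of networks in $\mathcal H_k$ with $h_\pm=y$ on $S$, $h_\pm(z_\pm)=a$ and $h_\pm(z_\mp)=0$.*

*(ii) Every $h\in\mathcal H_{2k-1}$ satisfies $h(z_+)\wedge h(z_-)\le C_k\max_S|h-y|$.*

Part B proves this lemma, and part C derives the lower bounds of Theorem 1. Theorem 2 requires exponentially many networks, no two of which can be mixed. Part D builds them from expander codes.

## VI. Conclusions

For fixed size, dimension $d\ge2$ and kernels decreasing from one to zero, the minimax estimation error of RBF networks has exactly three regimes, with transitions at $k+1$ and $2k$ nodes. Fitting $k$ nodes, adding the extra ones and refitting the weights is optimal in each regime.

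These are worst-case statements. The hard distributions are discrete and depend on $n$, so faster rates may hold under distributional assumptions. Sharp dependence on $k$ and $m$ is proved for worst-case finite lists, and remains open for the full RBF dictionary in a fixed dimension. We have not addressed the computational cost of the two minimizations.

## Appendix

### A. Proofs on upper bounds

Fix $h_0\in\mathcal H_k$ minimizing $\mathcal E$ to within $1/n$. The definition of the estimator gives

$$\mathcal E(\tilde h)-\mathcal E(h_0)\le-G+2/n+(P-P_n)(\ell_{\tilde h}-\ell_{h_0}).\tag{7}$$

We also use Young's inequality in the form

$$C\sqrt{uG^{1/q'}}\le G/2+C'u^\gamma,\qquad u\ge0.\tag{8}$$

*Proof of Theorem 7.* We may assume that $m\le k$ and that $n$ is large. By symmetrization and contraction, the expectation of the last term in (7) is at most $C$ times the Rademacher complexity of $\pm(\mathcal D\cup\{1\})$. The finite-class bound, applied to an $n^{-3}$-cover, shows that this is at most $C\sqrt\lambda$.

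Now let $m\ge1$ and $s=k-m$. Partition $\mathcal D$ into at most $e^{n\lambda}$ cells of $L_1(P)$-diameter at most $2n^{-3}$. For each $s$-tuple $T$ of cells, let $h_T$ minimize $\mathcal E$ to within $1/n$ among the $k$-node networks whose first $s$ nodes lie in these cells. If $s=0$, take $h_T=h_0$. These networks do not depend on the sample. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,

$$(P-P_n)(\ell_{h_T}-\ell_{h_0})\le C\big(\rho(h_T,h_0)\sqrt{s\lambda}+s\lambda\big)\quad\text{for all }T.\tag{9}$$

Work on this event and that of Lemma 4. Let $T$ be the tuple of cells containing $\hat g_1,\dots,\hat g_s$. Replacing the first $s$ nodes of $h_T$ by these nodes gives a network $h'\in\mathcal S\cap\mathcal H_k$ with $P|h'-h_T|\le2n^{-3}$. Hence $\mathcal E(h')\le\mathcal E(\hat h)+2/n$ and $\rho_n(h',h_T)^2\le C\epsilon$. Theorem 5 with the constant choice $H=h'$ gives

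$$\rho_n(h_T,\hat h)^2+\rho_n(h_T,\tilde h)^2\le C(\epsilon+G).$$

Next apply Theorem 5 to $h_0$, with $H\in\mathcal H_m\subset\mathcal S$ from Lemma 6 and $\sigma=2\sqrt{1/m-1/k}$. Together with Lemma 4, this gives

$$\rho(h_T,h_0)^2\le C\big(\epsilon+G+\sigma G^{1/q'}\big).$$

Split the last term of (7) at $h_T$. Use Lemma 4 for the pair $(\tilde h,h_T)$ and (9) for the pair $(h_T,h_0)$. Since $s\lambda\le\epsilon$,

$$\mathcal E(\tilde h)-\mathcal E(h_0)\le-G+C\sqrt{\epsilon(\epsilon+G)}+C\sqrt{s\lambda\sigma G^{1/q'}}\le C\epsilon+C(s\lambda\sigma)^\gamma,$$

by (8). The exceptional events contribute at most $C/n$ to the expectation. □

*Proof of the upper bounds in Theorem 1.* Constants may now depend on $k$, $d$ and the variation of $K$. The case $m\ge k$ follows from Theorem 7. For $m=0$, Dudley's entropy integral and (3) bound the Rademacher complexity above by $Cn^{-1/2}$.

Let $1\le m<k$ and $J=\lceil\log_2n\rceil$, so that $\epsilon\le CJ/n$. The members of $\mathcal H_k$ are exactly the sums $\sum_{i=1}^{k+2}a_if_i$, where $a$ is a probability vector, $f_1,\dots,f_k\in\pm\mathcal D_K$, $f_{k+1}=1$ and $f_{k+2}=-1$. Represent $\hat h$ in this way by $(\hat a,\hat f)$, with $\hat f_i=\pm\hat g_i$ for $i\le k$.

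For $1\le j\le J$, use (3) to partition the representations into at most $e^{Cj}$ cells. Within each cell require $\|a-a'\|_1\le2^{-j}$ and $\|f_i-f_i'\|_{L_2(P)}\le2^{-j}$ for all $i$. In each cell fix a representative minimizing $\mathcal E$ to within $1/n$. At level $0$ use a single cell, with representative $h_0$. Let $h_j=\sum a_if_i$ be the representative of the level-$j$ cell containing $(\hat a,\hat f)$.

Choose a coupling $(\pi_{il})$ of $\hat a$ and $a$ with $\pi_{ii}=\hat a_i\wedge a_i$, and put $v_{il}=\pi_{il}(f_l-\hat f_i)$. Then

$$\sum_{i,l}v_{il}=h_j-\hat h,\qquad Pv_{il}^2\le C4^{-j}.$$

Each $\hat h+v_{il}$ is a convex combination using at most one new node, so it lies in $\mathcal S$. Lemma 4 gives $P_nv_{il}^2\le C(4^{-j}+\epsilon)$. Apply Theorem 5 with $H=\hat h+v_{il}$ for a uniformly random pair $(i,l)$ and $\beta=(k+2)^{-2}$. We obtain

$$\rho_n(h_j,\hat h)^2\le Cr_j,\qquad r_j:=\epsilon+G+(2^{-j}+\sqrt\epsilon)G^{1/q'}.$$

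It follows that $\rho(h_j,h_{j-1})^2\le Cr_j$ and $\rho_n(\tilde h,h_J)^2\le Cr_J$.

The pair $(h_j,h_{j-1})$ ranges over at most $e^{Cj}$ deterministic pairs. Thus, for $t\ge1$, Bernstein's inequality shows that outside a further event of probability $e^{-t}$,

$$(P-P_n)(\ell_{h_j}-\ell_{h_{j-1}})\le C\big(\sqrt{r_jjt/n}+jt/n\big),\qquad1\le j\le J.$$

By Lemma 4, the bound for $j=J$ also applies to the pair $(\tilde h,h_J)$. Sum these inequalities and use $\epsilon^{1/4}J^{3/2}\le C$. Then (7) and (8) give

$$\mathcal E(\tilde h)-\mathcal E(h_0)\le-G+C\sqrt{\frac{(\epsilon+G)J^3t}n}+C\sqrt{\frac{G^{1/q'}t}n}+\frac{CJ^2t}n\le\frac{CJ^3t}n+C\Big(\frac tn\Big)^\gamma.$$

The right side is at most $Ctn^{-\gamma}$. Integrating the tail completes the proof. □

### B. Proof of Lemma 8

The indicator of a point or line $L$ is the pointwise limit of the nodes $K(t\operatorname{dist}(x,L)^2)$ as $t\to\infty$. Every node is quasi-concave.

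CASE $k=1$. On a coordinate axis take $S=\{-2,0,2\}$, $z_\pm=\pm1$, $y=0$, $a=1/2$ and $h_\pm=\frac12\mathbf 1_{\{z_\pm\}}$. A one-node network is quasi-concave or quasi-convex. In the first case $h(1)\wedge h(-1)\le h(0)$. In the second, $h(1)\le\max(h(0),h(2))$. This proves (ii).

CASE $k\ge2$. Work in a coordinate plane, and define $2k$ *special* lines:

$$L_1:\ x_1=x_2,\qquad L_i:\ x_1=-ix_2,\qquad L_1':\ x_1=1,\qquad L_j':\ x_2=j\Big(1+\frac{x_1}{2k}\Big),$$

for $2\le i,j\le k$. No two are parallel. The $k^2$ *grid points* $u_{ij}=L_i\cap L_j'$ are distinct. The points $u_{i1}$ with $i\ge2$ lie below the $x_1$-axis, and all other grid points lie above it. Put $z_+=(3/2,3/2)\in L_1$ and $z_-=(1,0)\in L_1'$. Each lies between two grid points of its line and on no other special line.

Every line contains at most $k$ grid points. A nonspecial line containing $k$ of them meets every special line, and so is parallel to none. Choose a finite symmetric set $\Omega$ of more than $4k$ unit vectors that includes the directions of all such lines and no special direction.

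For small $r>0$, call the points $u+r\omega$, $\omega\in\Omega$, the *guards* of the grid point $u$. They lie on no special line. Let $S$ consist of the grid points and guards, with $y=1/k$ on the former and $y=0$ on the latter. Then (i) holds with $a=1/k$ and

$$h_+=\frac1k\sum_i\mathbf 1_{L_i},\qquad h_-=\frac1k\sum_j\mathbf 1_{L_j'}.$$

For (ii), define

$$\Gamma(f)=\sum_{u\text{ in the grid}}\Big[f(u)-\frac1{|\Omega|}\sum_{\omega\in\Omega}f(u+r\omega)\Big].$$

Then $\Gamma(1)=0$, and $\Gamma(y)=\Gamma(\mathbf 1_L)=k$ for each special line $L$. In the plane, every level set $\{g>\tau\}$ of a node has the form $\{Q<0\}$ or $\{Q\le0\}$, with $Q$ a convex polynomial of degree at most two. The *trace* of a set will mean its intersection with $S\cup\{z_+,z_-\}$.

*Claim.* For sufficiently small $r$, every set $E$ of this form either satisfies $|\Gamma(\mathbf 1_E)|<k$ or has the trace of a special line.

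Suppose there are counterexamples $E_r$ along a sequence $r\to0$. Their polynomials are nonzero. After normalization and passage to a subsequence, they converge to a nonzero convex polynomial $Q$. A grid point with $Q(u)\ne0$ eventually contributes zero to $\Gamma(\mathbf 1_{E_r})$.

*Suppose that $Q$ takes a negative value.* We first show that at most $2k-1$ grid points are zeros of $Q$. If $Q$ vanishes on a special line, its zero set consists of that line and at most one parallel line. The latter contains at most $k-1$ grid points, as required.

Otherwise each special line contains at most two zeros, and $2k$ grid zeros would place exactly two on each. One of the two on $L_1'$ is some $u_{i1}$ with $i\ge2$. The origin lies strictly between this point and the other grid zero on $L_i$, so $Q(0)<0$. The two zeros on $L_1$ must then lie on opposite sides of the origin. This is impossible, since all grid points of $L_1$ are above the axis.

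At each zero $u$, convexity gives $\nabla Q(u)\ne0$. At least $|\Omega|/2-1$ directions of $\Omega$ are strictly descending there, and equally many are strictly ascending. For small $r$, if $u\in E_r$ then its guards in descending directions belong to $E_r$. If $u\notin E_r$ then its guards in ascending directions do not. Therefore

$$|\Gamma(\mathbf 1_{E_r})|\le(2k-1)\Big(\frac12+\frac1{|\Omega|}\Big)<k,$$

a contradiction.

*Suppose that $Q\ge0$.* Its zeros lie on a line $L$. Since $E_r$ is convex and $\Omega$ is symmetric, each grid point contributes a number in $(-1,1]$. So $|\Gamma(\mathbf 1_{E_r})|\ge k$ forces $L$ to contain $k$ grid points, all in $E_r$, with none of their guards in $E_r$. If $L$ were nonspecial, a guard would lie between two of these points, contradicting convexity. Hence $L$ is special.

By convexity, $E_r$ contains $z_+$ or $z_-$ whenever that point lies on $L$. The remaining grid points, their guards and the remaining points $z_\pm$ are eventually outside $E_r$, because $Q>0$ off $L$. Thus $E_r$ has the trace of $L$, again a contradiction. The claim follows.

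Fix such an $r$. There are finitely many traces, so for some $\kappa\in(0,k]$ all nonspecial traces of level sets satisfy $|\Gamma|\le k-\kappa$.

Let $h=w_0+\sum_{i<2k}w_ig_i\in\mathcal H_{2k-1}$ and $\eta=\max_S|h-y|$. Write $g_i=\int_0^1\mathbf 1_{\{g_i>\tau\}}\,\mathrm d\tau$. For a special line $L$, put

$$\mu_L=\sum_{i\ge1:\,w_i>0}w_i\,\big|\{\tau\in(0,1):\{g_i>\tau\}\text{ has the trace of }L\}\big|,\qquad\mu=\sum_L\mu_L.$$

The rest of the representation has total absolute mass at most $1-\mu$, and contributes at most $k-\kappa$ to $\Gamma$ per unit mass. Hence

$$k-2k^2\eta\le\Gamma(h)\le k-\kappa(1-\mu).$$

It follows that $|h-\sum_L\mu_L\mathbf 1_L|\le1-\mu\le C_k\eta$ on $S\cup\{z_+,z_-\}$. Evaluating at $u_{ij}$ gives $|\mu_{L_i}+\mu_{L_j'}-1/k|\le C_k\eta$. Thus the numbers $\mu_{L_i}$ differ from one another by at most $C_k\eta$, and so do the numbers $\mu_{L_j'}$.

The level sets of one node are nested, whereas no special trace contains another. Each node therefore contributes to at most one $\mu_L$. There are $2k$ lines and at most $2k-1$ nodes, so some $\mu_L$ vanishes. Consequently $\mu_{L_1}\wedge\mu_{L_1'}\le C_k\eta$, which proves (ii). □

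### C. Proofs on lower bounds for RBF networks

We use two types of response. First, let $\nu$ equal $0$ with probability $1/2$ and $\pm1/2$ with probability $1/4$ each. Then

$$\mathbb E\varphi(u-\nu)-\mathbb E\varphi(\nu)\ge c|u|^q.\tag{10}$$

For $p\le2$ this comes from the atom at zero. For $p>2$ it comes from the strong convexity of $\varphi(u+\frac12)+\varphi(u-\frac12)$.

Second, if $Y=\pm1$ has mean $\mu$, the risk of predicting $u\in[-1,1]$ is $\psi(u)-\mu\chi(u)$, where

$$\psi(u)=\frac{(1+u)^p+(1-u)^p}2,\qquad\chi(u)=\frac{(1+u)^p-(1-u)^p}2.$$

Here $\psi$ is convex, $\chi(0)=0$, and

$$cu^2\le\psi(u)-1\le u\psi'(u)\le Cu^2,\qquad p/2\le\chi'(u)\le p2^{p-1}.\tag{11}$$

The Kullback–Leibler divergence of this response from a fair sign is at most $\mu^2$.

We also use two standard facts. If two sample distributions have divergence at most one, every test errs under one of them with probability at least $1/(4e)$ [20, Theorem 2.2]. For probability measures $Q,Q_0$ and bounded $f$, the Donsker–Varadhan inequality states that

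$$\mathbb E_Qf\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^f.\tag{12}$$

*Proof of the lower bounds in Theorem 1.* Constants may depend on $k$. For $\Delta\le1/2$ and $\theta\in[1/3,2/3]$, define $P_\theta$ using Lemma 8. With probability $1-\Delta$, draw $X$ uniformly from $S$ and put $Y=y(X)+\nu$. Give mass $\Delta\theta$ to $(z_+,a)$ and mass $\Delta(1-\theta)$ to $(z_-,a)$. Then $\mathrm{KL}(P_\theta\|P_{\theta'})\le C\Delta(\theta-\theta')^2$.

For $h\in\mathcal H_{2k-1}$, put $\eta=\max_S|h-y|$ and $e_\pm=|h(z_\pm)-a|^p$. Subtract the constant $(1-\Delta)\mathbb E\varphi(\nu)$ from all risks. Lemma 8 and (10) give

$$\begin{gathered}\mathcal E_\theta(h)\ge c\eta^q+\Delta[\theta e_++(1-\theta)e_-],\qquad\max(e_+,e_-)\ge a^p-C\eta,\\ \inf_{\mathcal H_k}\mathcal E_\theta\le\Delta a^p\min(\theta,1-\theta).\end{gathered}\tag{13}$$

CASE $1\le m<k$. Consider $\theta=\frac12\pm\delta$. Call $h$ *wrong* for $\frac12+\delta$ if $e_+\ge e_-$, and wrong for $\frac12-\delta$ otherwise. Since $c\eta^q-C\Delta\eta\ge-C\Delta^{q'}$, (13) implies

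$$\mathcal E_\theta(h)-\inf_{\mathcal H_k}\mathcal E_\theta\ge2a^p\delta\Delta\,\mathbf 1\{h\text{ is wrong}\}-C\Delta^{q'}.$$

Take $\delta=C_1\Delta^{q'-1}$ with $C_1$ large. Then take $\Delta=c_1n^{-1/(2q'-1)}$, with $c_1$ small enough that the sample divergence is at most one. Under one of the two distributions, the expected excess risk is at least $(a^pC_1/(2e)-C)\Delta^{q'}\ge cn^{-\gamma}$.

CASE $m=0$. Call $h\in\mathcal H_k$ *good* for $\theta$ if its excess risk is at most $\Delta^2$. In this paragraph $o(1)$ refers to $\Delta\to0$, uniformly in $h$ and $\theta$. By (13), a good network has $\eta=o(1)$. If it also has $e_+\ge e_-$, then $e_+\ge a^p-o(1)$, $e_-=o(1)$ and $\theta\le\frac12+o(1)$. The symmetric statement holds if $e_-\ge e_+$. We can therefore fix $\Delta$ so that every good network has $|e_+-e_-|\ge a^p/2$, with $e_+>e_-$ at $\theta=1/3$ and $e_+<e_-$ at $\theta=2/3$.

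Let $F_\pm(\theta)$ be the infimum of $\mathcal E_\theta$ over the networks in $\mathcal H_k$ with $\pm(e_+-e_-)\ge a^p/2$. These functions are continuous, and they cross at some $\theta_0\in(1/3,2/3)$. The slope of $\theta\mapsto\mathcal E_\theta(h)$ is $\Delta(e_+-e_-)$. Hence $F_+$ increases and $F_-$ decreases at rate at least $\Delta a^p/2$.

At $\theta_0+\delta$, a network with $e_+\ge e_-$ consequently has excess risk at least $\min(\Delta^2,\Delta a^p\delta)$. The same holds at $\theta_0-\delta$ for a network with $e_+<e_-$. Excess risks are nonnegative here, so the testing bound with $\delta=cn^{-1/2}$ gives the result.

CASE $m\ge k$. Let $X$ be uniform on $N=\lceil\sqrt n\rceil$ points, and choose one of these points, $v$, uniformly. Let $Y=\pm1$ have mean $\tau$ at $v$ and mean zero elsewhere, where $\tau^2=\kappa Nn^{-1}\log N$. By (11), a small multiple of $\tau\mathbf 1_{\{v\}}$ has risk at most $1-c\tau^2/N$. This function is a limit of one-node networks.

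For any network $h$, let $\|h\|$ be the Euclidean norm of its $N$ values. Put $Z=|h(v)|/\|h\|$, with $Z=0$ if $\|h\|=0$. Then

$$\mathcal E(h)-1\ge\big(c\|h\|^2-C\tau Z\|h\|\big)/N\ge-C\tau^2Z^2/N.$$

Let $Q_0$ make all responses fair signs, independent of $v$. Under $Q_0$, any estimator has $\mathbb EN^{Z^2}\le1+N\mathbb EZ^2\le2$. Under the true joint law, (12) therefore gives $\mathbb EZ^2\le\kappa+\log2/\log N$. For small $\kappa$ and large $n$, the average excess risk is at least $c\tau^2/N\ge c'n^{-1}\log n$. □

### D. Proofs on lower bounds for finite dictionaries

Put $\lambda=n^{-1}\log M\le1$ and $D=\lfloor\log M\rfloor$. We fix a small $\kappa=\kappa(p)\in(0,1)$ and then take $C_0$ large. In particular, $D\ge1/\kappa$ and $\sqrt n\,2^D\le M$. Matrices carry the Frobenius inner product and norm.

**Lemma 9.** *Let $v$ be uniform on a set $\mathcal C\subset\{\pm1\}^{D\times r}$ with $|\mathcal C|\ge2^{Dr}e^{-2\kappa Dr}$. Draw the sample from $P_v$, where $n\,\mathrm{KL}(P_v\|P_0)\le\kappa Dr$ for a fixed $P_0$. For a matrix $b$ computed from the sample, put $Z=|\langle v,b\rangle|/(\sqrt{Dr}\,\|b\|)$, with $Z=0$ if $b=0$. Then $\mathbb EZ^2\le16\kappa$.*

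*Proof.* Let $Q_0$ make $v$ uniform on the whole cube and draw the sample independently from $P_0$. The true joint law has divergence at most $3\kappa Dr$ from $Q_0$. A Rademacher sum with unit coefficient vector is $1$-subgaussian, so $\mathbb E_{Q_0}e^{DrZ^2/4}\le\sqrt2$. Apply (12). □

Write $[\![x]\!]$ for the distance from $x$ to the odd integers. We identify a row of a zero-one matrix with its support. The next lemma adapts the expander arguments of [21], [22].

**Lemma 10.** *There are $\alpha\in(0,1)$ and $B$, depending only on $\kappa$, with the following property. For each $N$ there is a zero-one matrix $\Phi_N$ with $N$ columns, at most $N$ rows, and at most $B$ ones in each row and column, such that:*

*(i) The map $v\mapsto\Phi_Nv$ takes at most $e^{\kappa N}$ values on $\{\pm1\}^N$.*

*(ii) For $x\in\mathbb R^N$, $v\in\{\pm1\}^N$ and $U\subset[N]$ with $|U|\le\alpha N$,*

$$\sum_{j\in U}[\![x_j]\!]\le\sum_{\text{rows }\beta\text{ meeting }U}\Big(|(\Phi_N(x-v))_\beta|+\sum_{j\in\beta\setminus U}[\![x_j]\!]\Big).\tag{14}$$

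*Proof.* Choose $B\ge16$ with $16B^{-1}\log(B+1)\le\kappa$. For some $\alpha>0$, a large random bipartite graph with left degree $8$ and right degree $B$ has the following property with positive probability. Every set $U$ containing at most an $\alpha$-fraction of the left vertices has at least $6|U|$ neighbors [23, Ch. 8].

For large $N$, take such a graph with $B\lceil N/B\rceil$ left vertices. Delete the surplus left vertices and merge multiple edges. Its incidence matrix has at most $16N/B$ rows, each producing at most $B+1$ values. This proves (i). For the finitely many remaining $N$, take no rows and decrease $\alpha$ until $\alpha N<1$.

For (ii), order $U$ by decreasing $[\![x_j]\!]$. In every row meeting $U$, mark its first element of $U$. The first $i$ elements of $U$ have at least $6i$ marked incidences and at most $2i$ unmarked ones. Put $\Sigma=\sum_{j\in U}[\![x_j]\!]$. By summation by parts, the values $[\![x_j]\!]$ sum to at least $6\Sigma$ over marked incidences and at most $2\Sigma$ over unmarked ones.

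Finally, $[\![x_j]\!]$ is the distance from $x_j-v_j$ to $2\mathbb Z$, and this distance is subadditive. In each row, the marked value is therefore at most $|(\Phi_N(x-v))_\beta|$ plus the other values in that row. Summing over rows proves (14). □

*Proof of the lower bound in Theorem 2.*

**Step 1: A bound valid for every $m$.** Let $r=k\wedge\lfloor\lambda^{-1/2}\rfloor$, and let $X=(l,\xi)$ be uniform on $[D]\times\{\pm1\}^r$. Use the $r2^D\le M$ nodes $a_l\xi_j$, indexed by $j\in[r]$ and $a\in\{\pm1\}^D$. For $v\in\{\pm1\}^{D\times r}$, let $Y=\pm1$ have conditional mean

$$\mu_v(l,\xi)=\tau\sum_{j=1}^rv_{lj}\xi_j.\tag{15}$$

Take $\tau^2=\kappa D/n$. Then $r\tau\le1$ and $\mu_v\in\mathcal H_k$. By (11), a small multiple of $\mu_v$ has risk at most $1-cr\tau^2$.

For a network $h$, put

$$b_{lj}=\mathbb E_\xi\big[\xi_j\chi(h(l,\xi))\big].\tag{16}$$

Bessel's inequality gives $\|b\|^2\le CD\,Ph^2$. With $Z$ as in Lemma 9,

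$$\mathcal E(h)-1\ge cPh^2-C\tau Z\sqrt{r\,Ph^2}\ge-Cr\tau^2Z^2.$$

These constants do not depend on $\kappa$. For small $\kappa$, Lemma 9 with fair responses as $P_0$ gives the lower bound $c\min(k\lambda,\sqrt\lambda)$.

This settles the cases $m\ge k$ and $k\ge\lambda^{-1/2}$. From now on, $m<k\le\sqrt n$. Put

$$s=k-m,\qquad\Lambda=\sqrt{mk/s},\qquad\delta=c_1\min\big\{\sqrt\lambda,\ (s\lambda/\Lambda)^\gamma\big\},$$

where $c_1$ is a small constant and the second entry is infinite if $m=0$. It remains to prove a lower bound of order $\delta$. By Step 1 we may assume that $\delta\ge k\lambda$.

**Step 2: Encoding sign matrices by networks.** We choose integers $N,r$ and maps $\pi_1,\dots,\pi_D:[N]\to[r]$ with fibers of size $N/r$.

If $m\le\alpha k/2$, take $N=r=k$ and identity maps.

Otherwise take $r=\max(1,\lfloor\alpha^2s/32\rfloor)$ and $N=r\lfloor k/r\rfloor$. We require that every $I\subset[N]$ of size $\lceil s/2\rceil$ satisfies

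$$|[r]\setminus\pi_l(I)|\le\alpha r\quad\text{for all but at most }\alpha D\text{ indices }l.\tag{17}$$

This is a form of distance amplification [24]. It is automatic for $r=1$. For $r\ge2$, choose the maps independently and uniformly. Given $I$, one index fails with probability at most $2^re^{-\alpha s/2}\le e^{-\alpha s/4}$. More than $\alpha D$ indices fail with probability at most $2^De^{-\alpha^2sD/4}\le e^{-\alpha^2sD/8}$. There are at most $k^s$ sets $I$, so suitable maps exist when $C_0$ is large.

In both cases $r\asymp s$ and $k/2\le N\le k$. Group the matrices $v\in\{\pm1\}^{D\times r}$ according to the value of $(\Phi_Dv,\ v\Phi_r^T)$, and let $\mathcal C$ be a largest group. Lemma 10(i) gives $|\mathcal C|\ge2^{Dr}e^{-2\kappa Dr}$. Fix $v^0\in\mathcal C$.

The nodes are indexed by $(i,a)\in[N]\times\{\pm1\}^D$, so there are at most $M$ of them. Those with a given $i$ form a *block*. For a probability vector $w$ on the nodes, define

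$$W_i=N\sum_aw_{i,a},\qquad u_{li}=N\sum_aw_{i,a}a_l,\qquad x_{lj}=\frac rN\sum_{i:\,\pi_l(i)=j}u_{li}.$$

For each $l\in[D]$, introduce four affine maps:

$$\begin{aligned}T_{1l}w&=(W_i-1)_i/N,&T_{2l}w&=(u_{li}-x_{l,\pi_l(i)})_i/N,\\ T_{3l}w&=\text{row }l\text{ of }(x-v^0)\Phi_r^T/r,&T_{4l}w&=\text{row }l\text{ of }\Phi_D(x-v^0)/r.\end{aligned}$$

Missing or empty rows are read as zero. At each vertex of the simplex these vectors have $\ell_1$-norm at most $2B$. Put

$$V_{jl}=\|T_{jl}w\|_2,\qquad V=\frac1D\sum_{j=1}^4\sum_{l=1}^DV_{jl}\le8B.$$

For $v\in\mathcal C$, let $w^v$ give weight $1/N$ to the node of block $i$ with $a_l=v_{l,\pi_l(i)}$ for all $l$. This vector has $N\le k$ nonzero entries, and it gives $x=v$ and $V=0$.

**Step 3: Sparse weights cannot mix these networks.** We claim that every probability vector with at most $k+m$ nonzero entries satisfies

$$t:=1-\frac1{Dr}\sum_{l,j}|x_{lj}|\le C(\Lambda V+rV^2).\tag{18}$$

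Note that $0\le t\le1$. The number $n_0$ of blocks with zero total weight is at most $N^2V^2$.

CASE $m\le\alpha k/2$. If $n_0>\alpha k/2$, then $rV^2\ge c$ and (18) holds. Otherwise, the set $U$ of blocks using at least two nodes has $|U|\le m+n_0\le\alpha k$. Outside $U$ we have $|x_{li}|=W_i$, and hence $[\![x_{li}]\!]\le|W_i-1|$. Since $\sum_iW_i=k$,

$$k-\sum_i|x_{li}|=\sum_{i\in U}(W_i-|x_{li}|)\le\sum_{i\in U}\big(|W_i-1|+[\![x_{li}]\!]\big)\le Ck\sqrt{|U|}\,(V_{1l}+V_{3l}).$$

The last step uses (14) and the Cauchy–Schwarz inequality: only $O(|U|)$ coordinates occur, each a bounded number of times. Averaging over $l$ gives $t\le C\sqrt{m+n_0}\,V\le C(\Lambda V+rV^2)$.

CASE $m>\alpha k/2$. Here $\Lambda\ge ck/\sqrt s$. If $n_0>s/8$, then $\Lambda V\ge c$ and (18) holds. Otherwise, the number of blocks using exactly one node is at least

$$2(N-n_0)-(k+m)\ge s-2(r-1)-2n_0\ge s/2.$$

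Let $I$ consist of $\lceil s/2\rceil$ such blocks. For $i\in I$ we have $|u_{li}|=W_i$, so $[\![x_{l,\pi_l(i)}]\!]\le|W_i-1|+|u_{li}-x_{l,\pi_l(i)}|$. Therefore

$$\sum_{j\in\pi_l(I)}[\![x_{lj}]\!]\le k\sqrt s\,(V_{1l}+V_{2l}).$$

For each nonexceptional index $l$ in (17), apply (14) to row $l$ of $x$ with $U=[r]\setminus\pi_l(I)$. Since $r^{3/2}\le k\sqrt s$, this gives

$$\sum_j[\![x_{lj}]\!]\le Ck\sqrt s\,(V_{1l}+V_{2l}+V_{3l}).$$

Now apply (14) to each column of $x$, with $U$ the set of exceptional indices. Summing over columns yields

$$\sum_{l,j}[\![x_{lj}]\!]\le r^{3/2}\sum_lV_{4l}+C\sum_{l\notin U}\sum_j[\![x_{lj}]\!]\le CDk\sqrt s\,V.$$

As $1-|x|\le[\![x]\!]$ and $r\asymp s$, we obtain $t\le C\Lambda V$. This proves (18).

**Step 4: The dictionary and the distributions.** Put

$$\tau=\frac{\kappa D}{n\delta},\qquad\Delta=\frac\delta\tau.$$

The inequalities $k\lambda\le\delta\le c_1\sqrt\lambda$ imply $r\tau\le1$, $\Delta\le Cc_1^2$ and $k\delta\le c_1^2$. Let $\Delta_0$ be a small constant depending on $p$, and choose $c_1$ so that $\Delta\le\Delta_0$. The finite input space has three parts.

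1. The first part has mass $1-\Delta_0-\Delta$ and consists of two equally likely points. At one, all nodes equal $1/2$ and $Y=1$. At the other, all nodes equal $-1/2$ and $Y=-1$.
2. The second part has mass $\Delta_0$. Choose $(j,l)$ uniformly from $[4]\times[D]$, and a uniform sign vector $\xi$ of the appropriate length. Node $(i,a)$ has value $\langle\xi,T_{jl}e_{i,a}\rangle/(2B)$, where $e_{i,a}$ is the corresponding vertex of the simplex. The response is $\nu$.
3. The third part has mass $\Delta$. Choose $(l,\xi)$ uniformly from $[D]\times\{\pm1\}^r$. Node $(i,a)$ has value $a_l\xi_{\pi_l(i)}$, and $Y=\pm1$ has mean (15).

This defines $P_v$ for $v\in\mathcal C$. Let $P_0$ have fair responses on the third part. Then $n\,\mathrm{KL}(P_v\|P_0)\le n\Delta r\tau^2=\kappa Dr$, so Lemma 9 applies.

The first part lets us restrict attention to probability vectors. Suppose the node weights of a network sum to $\Sigma$. Its average loss on that part is at least

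$$(1-\Sigma/2)^p\ge2^{-p}+p2^{-p}(1-\Sigma).$$

Delete its constant term and negative weights, and add the missing mass to one of its nodes. This does not increase the number of nodes. It changes the network by at most $2(1-\Sigma)$ everywhere, and makes the loss on the first part equal to $2^{-p}$. For small $\Delta_0$, it therefore increases none of the risks $\mathcal E_v$.

**Step 5: Comparing risks.** Let $w$ be the probability vector returned by an estimator, and identify weight vectors with their networks. By (10), Jensen's inequality and Khintchine's inequality, the second part contributes at least $cV^q$ to $\mathcal E_v(w)-\mathcal E_v(w^v)$.

On the third part the network is $h(l,\xi)=r^{-1}\sum_jx_{lj}\xi_j$. Put $\bar\xi=r^{-1}\sum_j\xi_j$ and $F(\theta)=\mathbb E\psi(\theta\bar\xi)$. The quantity $\mathbb E_\xi\psi(h(l,\xi))$ is convex in row $l$ of $x$ and invariant under permutations and sign changes of that row. It is therefore at least $F(r^{-1}\sum_j|x_{lj}|)$. By (11), $F'(1)\le C/r$. Convexity of $F$ now gives

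$$\mathbb E_{l,\xi}\psi(h)\ge F(1)-Ct/r,$$

whereas $w^v$ gives exactly $F(1)$.

With $b$ as in (16), we have $\mathbb E_{l,\xi}[\mu_v\chi(h)]=\tau\langle v,b\rangle/D$. By the mean value theorem and (11), $b_{lj}$ equals $x_{lj}/r$ times a number in $[p/2,p2^{p-1}]$. For $w^v$ this expectation is thus at least $p\tau/2$. For general $w$,

$$\|x\|^2\le\frac{Dr}N\sum_iW_i^2\le Dr(1+kV^2).$$

Since $Z\le1$, the expectation is at most $p2^{p-1}\tau(Z+\sqrt k\,V)$.

Combining these estimates with (18),

$$\mathcal E_v(w)-\mathcal E_v(w^v)\ge\Big[cV^q-C\Delta V^2-\frac{C\Delta\Lambda}rV-C\delta\sqrt k\,V\Big]+p\delta\Big(\frac12-2^{p-1}Z\Big).$$

As $V$ is bounded, $V^q\ge cV^2$. For small $c_1$, Young's inequality bounds the bracket below by $-C(\Delta\Lambda/r)^{q'}-Ck\delta^2$. Moreover,

$$\Big(\frac{\Delta\Lambda}r\Big)^{q'}\le C\Big(\frac{\delta^2\Lambda}{s\lambda}\Big)^{q'}\le Cc_1^{2q'-1}\delta,\qquad k\delta^2\le c_1^2\delta.$$

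Lemma 9 gives $\mathbb EZ\le4\sqrt\kappa$, and we take $\kappa$ small enough that $2^{p-1}\mathbb EZ\le1/4$. With $c_1$ then chosen sufficiently small, the excess risk averaged over $v\in\mathcal C$ is at least $\delta/8$. Together with Step 1, this proves the lower bound $c\,\Psi_{k,m}(\lambda)$.

**Step 6: Gaussian nodes.** Identify the finite input space with the standard basis of a Euclidean space. Every function on it with values in $(0,1]$ is the restriction of a Gaussian node $e^{-x^TAx}$ with $A\succeq0$ diagonal. Replace each node $g$ by $(2+g)/3$, which has this form.

In Step 1 keep the responses unchanged. A small multiple of $\mu_v$ still lies in $\mathcal H_k$, by use of the constant term, and the lower bound there holds for all functions bounded by one. In Step 4 replace $Y$ by $(2+Y)/3$. The reduction to probability vectors remains valid after decreasing $\Delta_0$, and the risks of probability vectors are multiplied by $3^{-p}$. The same lower bound follows. □
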